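# The Cost of Accuracy in Convex Inventory Control with Piecewise Smooth Demand: Subpolynomial Schemes and Conditional Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study finite-horizon single-item inventory control with order capacities, explicitly given convex piecewise linear costs, and independent bounded demands given by CDF oracles. Known approximation schemes take time polynomial in the input size $N$ and in $1/\epsilon$. We ask when a power of $1/\epsilon$ is really needed.

Suppose the demands are scaled, shifted and rounded copies of a fixed bounded distribution that is smooth, in a quantitative sense, except at finitely many power singularities. If it has no atom (e.g., uniform, triangular or beta), we compute a $(1+\epsilon)$-optimal policy deterministically in time $N^{O(1)}2^{O(\sqrt{\log(1/\epsilon)})}$. Under the Exponential Time Hypothesis (ETH), this dependence on $\epsilon$ is optimal up to the constant in the exponent. With one atom, time $N^{O(1/\delta)}\epsilon^{-\delta}$ suffices for every $\delta\in(0,1]$. With two or more atoms, ETH forces a fixed power of $1/\epsilon$.

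The same algorithm handles arbitrary unimodal histograms in time $N^{O(1/\delta)}\epsilon^{-\delta}$, and this tradeoff is also optimal under ETH. As a by-product, we obtain the same subpolynomial bound, and a matching conditional lower bound, for the volume of a knapsack polytope.

**Keywords:** Approximation algorithms, inventory control, $K$-approximation functions, fine-grained complexity.

## 1 Introduction

**Multi-period newsvendor problem.** A firm manages one item over $T$ periods. In period $t$ it observes its inventory $I_t$, orders $x_t\in[0,\ldots,u_t]$ units at cost $c_t(x_t)$, and faces an integer demand $D_t$. Shortages are backlogged, so $I_{t+1}=I_t+x_t-D_t$, and the firm pays $h_t(I_{t+1})$. The demands are independent and bounded. The costs are nonnegative, convex and piecewise linear, and $c_t(0)=0$. The optimal expected cost is $z^*=z_1(I_1)$, where $z_{T+1}\equiv0$ and
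$$z_t(I)=\min_{x\in[0,\ldots,u_t]}\Big\{c_t(x)+E\big[(h_t+z_{t+1})(I+x-D_t)\big]\Big\}.\tag{1}$$
Numbers are encoded in binary, and $N$ denotes the input size.

**Approximation schemes.** Given $\epsilon\in(0,1/2]$, a *scheme* returns a policy of cost at most $(1+\epsilon)z^*$ and a number in $[z^*,(1+\epsilon)z^*]$. All algorithms in this paper are deterministic. Solving (1) exactly is #P-hard, but there is a fully polynomial time approximation scheme (FPTAS) [HKM+09]. Halman [Hal17] extended it to demands given only by CDF oracles, with running time $N^{O(1)}\epsilon^{-2}$. He closed by asking which other running times can be obtained from structure in the costs and the demands.

An FPTAS is exponential in the number of correct digits, and #P-hardness does not say whether this is necessary. We answer this question for the following families of distributions.

**Demand shapes.** Write $x_+=\max\{x,0\}$ and $x_-=\max\{-x,0\}$. We read $x_+^0$ and $x_-^0$ as the indicators of $x>0$ and $x<0$.

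**Definition 1.1.** A *regular shape* is a bounded nonconstant random variable $Z$ whose CDF $\Phi$ can be evaluated at rationals, to any number of bits, in polynomial time. In addition, there is a finite set $\Sigma\subset\mathbb Q$, containing both ends of the support, with the following properties.

(a) For some constant $C$, all $j\ge1$ and all $x\notin\Sigma$, we have $|\Phi^{(j)}(x)|\le (Cj)^{Cj}\operatorname{dist}(x,\Sigma)^{-j}$.

(b) Every $s\in\Sigma$ is a *power singularity*: for small $x\neq0$,
$$\Phi(s+x)=q(x)+\big(c^+x_+^{\alpha_s}+c^-x_-^{\alpha_s}\big)+r(x).$$
Here $q$ is a polynomial, $\alpha_s\ge0$, the term in parentheses is not a polynomial, and for some $\eta>0$ we have $r^{(j)}(x)=O(|x|^{\alpha_s+\eta-j})$ for each $j\geq 0$.

An instance *has shape $Z$* if $D_t=\lceil a_tZ_t+b_t\rceil$, where the $Z_t$ are independent copies of $Z$ and the rationals $a_t>0$ and $b_t$ are part of the input.

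The atoms of $Z$ are the points with $\alpha_s=0$. With rational parameters, the uniform, triangular and beta distributions are regular shapes without atoms. So is a normal distribution conditioned on a bounded interval. A zero-inflated uniform distribution has one atom. A normal distribution clipped to a bounded interval, as in the example of [Hal17, Sec. 6.1], has two.

### 1.1 Our results

Our algorithm does not need a common shape. It uses only a few points, called *centers*, at which each distribution may be irregular.

**Theorem 1.2.** *Consider instances satisfying Conditions 1–3 of Section 3.1. (In brief: the costs are explicit, convex and piecewise linear; each demand is bounded, and its probabilities are locally close to polynomials away from at most $m\ge2$ given centers; probability may concentrate near only one center.) They admit a scheme with running time*
$$N^{O(1)}\,2^{O\left(\sqrt{\log(1/\epsilon)\log(mT)}\right)}.$$
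*If Condition 4 also holds (probability concentrates near no center), then $\log(mT)$ can be replaced by $\log m$.*

For a fixed shape, the number of atoms decides whether a power of $1/\epsilon$ is needed. Constants in the next theorem depend on $Z$.

**Theorem 1.3.** *Let $Z$ be a regular shape. Consider instances of shape $Z$ with explicit convex piecewise linear costs.*

1. *If $Z$ has no atom, there is a scheme with running time $N^{O(1)}2^{O(\sqrt{\log(1/\epsilon)})}$.*
2. *If $Z$ has one atom, there is a scheme with running time $N^{O(1/\delta)}\epsilon^{-\delta}$ for every $\delta\in(0,1]$.*
3. *Assume ETH. There is $c>0$ such that no scheme runs in time $N^{O(1)}2^{c\sqrt{\log(1/\epsilon)}}$. If $Z$ has at least two atoms, there is $c>0$ such that no scheme runs in time $N^{O(1)}\epsilon^{-c}$.*

The next result covers a nonparametric class of the kind that is fitted to sales data.

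**Theorem 1.4.** *Suppose the costs are explicit, convex and piecewise linear, and each demand is bounded and has a unimodal probability mass function given explicitly as a piecewise polynomial. Then for every $\delta\in(0,1]$ there is a scheme with running time $N^{O(1/\delta)}\epsilon^{-\delta}$. Under ETH there is $c>0$ such that any scheme with running time $O(N^d\epsilon^{-\delta})$, where $d\ge1\ge\delta>0$, has $d\ge c/\delta$. This holds even for piecewise constant mass functions.*

Both lower bounds apply also to algorithms that return only the policy, or only the value. The scheme has a consequence outside inventory theory as well.

**Corollary 1.5.** *For positive integers $a_1,\ldots,a_n,b$ of total size $N$, the volume of $\{x\in[0,1]^n:\sum_i a_ix_i\le b\}$ can be computed to relative error $\epsilon$ in time $N^{O(1)}2^{O(\sqrt{\log(1/\epsilon)})}$. Under ETH, time $N^{O(1)}2^{c\sqrt{\log(1/\epsilon)}}$ is impossible for some $c>0$.*

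**Technique used.** We represent cost-to-go functions by polynomial pieces of high degree. The obstacle is that every expectation multiplies the number of kinks by up to $m$, so there can be exponentially many. We show that few of them matter at any one length scale $\ell$.

Consider the atomless case and fix a large $\lambda$. If the centers of a demand lie within about $\lambda\ell$ of each other, the expectation only widens each cluster of kinks. Otherwise it makes $m$ copies of each cluster, but weakens them by a power of $\lambda$. A cluster can therefore be forgotten after about $J=\log(1/\epsilon)/\log\lambda$ such steps. The work is polynomial in $\lambda m^J$, and balancing the two factors gives the square root.

Convexity makes the weakening hold relative to the cost itself, so the numerical range enters only through its logarithm. Two further arguments prevent errors from doubling in each period, one for choosing the orders and one for fitting the polynomials.

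### 1.2 Relevance to existing literature

**Approximation schemes for stochastic dynamic programs.** The technique of $K$-approximation sets and functions was introduced in [HKM+09] and developed in [HKL+14, HNO15, Hal17, HN18]. These schemes use constant or linear pieces, and their time bounds contain a fixed power of $1/\epsilon$. Their frameworks cover more general costs and distributions than ours. We borrow from them the partition of a convex function into logarithmically many intervals on which it changes by a bounded factor.

| Demand | FPTAS of [Hal17] | This paper | Lower bound under ETH |
|---|---|---|---|
| Regular shape, no atom | $N^{O(1)}\epsilon^{-2}$ | $N^{O(1)}2^{O(\sqrt{\log(1/\epsilon)})}$ | $2^{\Omega(\sqrt{\log(1/\epsilon)})}$ |
| Regular shape, one atom | $N^{O(1)}\epsilon^{-2}$ | $N^{O(1/\delta)}\epsilon^{-\delta}$ | $2^{\Omega(\sqrt{\log(1/\epsilon)})}$ |
| Regular shape, two or more atoms | $N^{O(1)}\epsilon^{-2}$ | no new bound | $\epsilon^{-\Omega(1)}$ |
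| Unimodal histograms | $N^{O(1)}\epsilon^{-2}$ | $N^{O(1/\delta)}\epsilon^{-\delta}$ | $N^{\Omega(1/\delta)}\epsilon^{-\delta}$ |

Table 1: Running times for explicit convex piecewise linear costs.

**Sums of random variables and volumes.** Dyer and Frieze [DF88] proved that computing the volume of a knapsack polytope is #P-hard. FPTASs appear in [LS14, AK16]. Our lower bounds share with [DF88] the idea that subset sums can be read from the singularities of a CDF. We extend it to every regular shape and track the precision it needs. Recent work on counting knapsack solutions [JPS26, CMMZ26] concerns sums of two-point variables, which fall on the hard side of our classification.

**Numerical methods.** Glau, Mahlstedt and Pötz [GMP18] prove exponential convergence of Chebyshev interpolation in dynamic programming. They assume analytic value functions, and their error constant grows exponentially with the horizon. Splitting a kernel into smooth and local parts, and refining a mesh geometrically near singularities, are standard in numerical analysis. It is also classical that the singularities of a convolution lie at sums of singularities of the factors [Hör90].

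### 1.3 Our contribution

To our knowledge, these are the first schemes for (1) with bounded, piecewise smooth demand that are polynomial in the binary input size and subpolynomial in $1/\epsilon$. The lower bounds are conditional on ETH. They match the upper bounds, up to constants in the exponents, in every row of Table 1 except the second. We do not treat costs given by oracles, or nonconvex costs.

### 1.4 Preliminaries

We write $[A,\ldots,B]$ for an integer interval and $(f*p)(y)=\sum_xf(y-x)p(x)$. Logarithms are binary, and $\operatorname{dist}(a,\emptyset)=\infty$.

We fix a smooth cutoff $\chi:\mathbb R\to[0,1]$ that equals 1 on $[-1/2,1/2]$, vanishes outside $[-1,1]$, and satisfies $|\chi^{(j)}|\le(C_0j)^{2j}$ for $j\ge1$ and a constant $C_0\geq1$. The usual construction from $e^{-1/x}$ has this property.

Markov's inequality [Riv69] states that a polynomial $q$ of degree $d$ on a real interval of length $\ell$ satisfies $\|q'\|_\infty\le2d^2\|q\|_\infty/\ell$.

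In *positive 1-in-3-SAT* we are given $n$ triples of Boolean variables and must make exactly one variable true in each triple. By the sparsification lemma [IPZ01] and the linear-size reduction from 3-SAT [Sch78], ETH implies that for some $c>0$ this cannot be decided in time $O(2^{cn})$. We use ETH only in this form.

## 2 Impossibility results

### 2.1 Two reductions

**Proposition 2.1.** *Let $Y=\sum_tD_t$, $y\in\mathbb Z$ and $U=|y|+1+\max|Y|$. Then $\operatorname{Prob}(Y\le y)$ can be computed to additive error $O(\epsilon U)$ from $O(\log(1/\epsilon))$ calls to a scheme on instances with these demands. Either the values or the policies suffice.*

**Proof.** Let $h_t\equiv0$ for $t<T$ and $h_T(x)=(1-\phi)x_++\phi x_-$, where $0\le\phi\le1$. If no ordering is allowed, then $z_1(y)$ and $z_1(y+1)$ are at most $U$, and their difference is $\operatorname{Prob}(Y\le y)-\phi$. This settles the case of values.

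For policies, start at $I_1=y$ and allow one free unit to be ordered in period 1. If the policy orders it, then $\operatorname{Prob}(Y\le y)\le\phi+\epsilon U$. Otherwise $\operatorname{Prob}(Y\le y)\ge\phi-\epsilon U$. Now bisect on $\phi$. $\square$

**Proposition 2.2.** *Fix a finite set $\Sigma'\subset\mathbb Z$ whose two smallest elements are $0$ and $\sigma>0$. From a positive 1-in-3-SAT formula with $n$ triples, one can compute positive multiples $a_1,\ldots,a_{3n},y_0\le2^{O(n)}$ of $6n$ such that*
$$\sum_ea_es_e=y_0,\qquad s_e\in\Sigma',\tag{2}$$
*is solvable if and only if the formula is satisfiable. Every solution has $2n$ entries equal to $0$ and $n$ entries equal to $\sigma$.*

**Proof.** Give every triple its own copies of its variables. If $x'$ and $x$ are consecutive copies of one variable, and $x$ lies in the triple $\{x,y,y'\}$, add the triple $\{x',y,y'\}$. It forces $x'=x$. There are now $3n$ variables and at most $4n$ triples, and the first $n$ triples partition the variables.

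Give the $j$th triple the weight $6ng^j$, where $g=3\max\Sigma'+1$. Let $a_e$ be the total weight of the triples containing variable $e$, and let $y_0$ be $\sigma$ times the sum of all weights. Comparing digits in base $g$, equation (2) says that every triple sums to $\sigma$. This means that its entries are $0,0,\sigma$ in some order. $\square$

### 2.2 Unimodal histograms

**Proof. (of the lower bound in Theorem 1.4)** Use Proposition 2.2 with $\Sigma'=\{0,1\}$, and let $H=1+\sum_ea_e$. Split the numbers $a_e$ into $T$ groups of nearly equal size. Let $\mathcal L_t$ be the list of all subset sums of group $t$, with multiplicity. Define
$$p_t(x)=\pi_t\cdot\#\{a\in\mathcal L_t:0\le x<H+a\},$$
where $\pi_t\ge2^{-O(n)}$ normalizes $p_t$. This is a unimodal histogram.

The backward difference $\nabla p_t$ has a positive mass at $0$ and mass $-\pi_t$ at $H+a$ for each $a\in\mathcal L_t$. A choice that uses the point $0$ in some group has total less than $TH$. Hence
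$$\nabla^T(p_1*\cdots*p_T)(TH+y_0)=(-1)^T\,\pi_1\cdots\pi_T\cdot\#\{\text{solutions of (2)}\}.$$
So $T+2$ values of the CDF of the total demand, each with error $2^{-O(nT)}$, decide the formula.

Take the constant $T=\lceil\sqrt{d/\delta}\rceil$. By Proposition 2.1, polynomially many calls with $\epsilon=2^{-O(nT)}$ and $N=2^{3n/T}n^{O(1)}$ suffice. They take time $2^{O(dn/T+\delta nT)}n^{O(1)}=2^{O(\sqrt{d\delta}\,n)}n^{O(1)}$, where the constant in the exponent of 2 is absolute. ETH therefore bounds $d\delta$ from below. $\square$

### 2.3 Regular shapes

A rational change of location and scale does not change the family of instances. So we may assume $\Sigma\subset\mathbb Z$. The following form of a standard Fourier asymptotic is proved in Appendix A.

**Proposition 2.3.** *For each $s\in\Sigma$ there is a complex number $\omega_s\neq0$ such that, uniformly in $a\ge2$ and $\xi\ge1$,*
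$$\int e^{-i\xi x}\chi(x)\,d\Phi(s+x/a)=\omega_s(a\xi)^{-\alpha_s}+O(\xi^{-\alpha_s-\eta}).$$

Let $\Sigma'$ be the set of atoms if there are at least two, and let $\Sigma'=\Sigma$ otherwise. Shift $Z$ so that $\min\Sigma'=0$, and apply Proposition 2.2. Let $F$ be the CDF of $X=\sum_ea_eZ_e$.

**Proposition 2.4.** *There is a power of two $\rho=2^{-\Theta(n)}$ such that the formula can be decided in polynomial time from $O(n)$ values of $F$, each known to additive error $2^{-O(n^2)}$. The evaluation points are odd multiples of $\rho/2$ within distance $1/2$ of $y_0$. If $Z$ has at least two atoms, error $2^{-O(n)}$ suffices.*

**Proof.** Suppose first that there are two atoms. If (2) is solvable, then $F(y_0+\rho/2)-F(y_0-\rho/2)\ge2^{-O(n)}$. If it is not, then $|X-y_0|\le\rho/2$ forces some $Z_e$ to take a value that is not an atom. The nonatomic part of $Z$ gives mass $\rho^{\Omega(1)}$ at most to any interval of length $\rho$: use Definition 1.1(b) within distance $\sqrt\rho$ of $\Sigma$, and (a) elsewhere. So the difference is at most $3n\rho^{\Omega(1)}$. A small enough $\rho=2^{-\Theta(n)}$ separates the two cases.

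Now suppose there is at most one atom. Then $\alpha:=n(2\alpha_0+\alpha_\sigma)=\Theta(n)$. Choose $k=O(n)$ with $k\ge\alpha+2n$ and $k\equiv1\pmod4$. Write $\partial f(x)=f(x+\rho/2)-f(x-\rho/2)$. For a finite measure $\nu$ with distribution function $F_\nu$, put
$$\Lambda(\nu)=\partial^kF_\nu(y_0)+i\big[\partial^kF_\nu(y_0-\rho)-\partial^kF_\nu(y_0+\rho)\big].$$
Let $\Lambda$ denote this quantity for the law of $X$.

Split the law of $a_eZ_e$ into *local parts*, obtained by multiplying it by $\chi(x-a_es)$ for $s\in\Sigma$, and a remaining *smooth part*. By Definition 1.1(a), which is scale invariant, the distribution function of a smooth part has $k$th derivative at most $2^{O(n\log n)}$ in absolute value. Expand the convolution, and group the terms that contain a smooth factor by the first such factor. Together they contribute at most $2^{O(n\log n)}\rho^k$ to $|\Lambda|$.

Every other term is indexed by a vector $(s_e)$ and is supported within distance $3n$ of $\sum_ea_es_e$. If the vector does not solve (2), the term has no mass in $[y_0-1,y_0+1]$ and contributes nothing. Thus
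$$|\Lambda|\le2^{O(n\log n)}\rho^k\quad\text{if (2) has no solution.}\tag{3}$$

Let $\nu$ be the term of a solution, and let $\hat\nu(\xi)=\int e^{-i\xi(y-y_0)}d\nu(y)$. Put
$$W=\omega_0^{2n}\omega_\sigma^n\prod_ea_e^{-\alpha_{s_e}},\qquad 2^{-O(n^2)}\le|W|\le2^{O(n)}.$$
The complex argument of $W$ is the same for all solutions. By Proposition 2.3, for any constant $c_1$ there is $\xi_0=2^{O(n)}$ such that
$$|\hat\nu(\xi)-W\xi^{-\alpha}|\le2^{-c_1n}|W|\xi^{-\alpha}\quad\text{for }\xi\ge\xi_0.\tag{4}$$
The operator $\partial$ multiplies $e^{i\xi y}$ by $2i\sin(\rho\xi/2)$. Lévy's inversion formula therefore gives
$$\Lambda(\nu)=\frac{2^k}{\pi}\int_0^\infty\sin^kx\,\Big[\operatorname{Re}\hat\nu(2x/\rho)+2i\sin(2x)\operatorname{Im}\hat\nu(2x/\rho)\Big]\frac{dx}x.$$
Replacing $\hat\nu(\xi)$ by $W\xi^{-\alpha}$ yields the *main term*
$$\frac{2^k}\pi\Big(\frac\rho2\Big)^\alpha\big(E_0\operatorname{Re}W+iE_1\operatorname{Im}W\big),$$
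where, after integrating by parts in $E_1$,
$$E_0=\int_0^\infty\frac{\sin^kx}{x^{1+\alpha}}\,dx,\qquad E_1=\frac{4(1+\alpha)}{k+2}\int_0^\infty\frac{\sin^{k+2}x}{x^{2+\alpha}}\,dx.$$
In each integral the power of the sine is odd and the weight is decreasing. Pairing each positive half-period with the next one makes the integrand nonnegative. The range $[\pi/4,\pi/2]$ alone then shows that $E_0,E_1\ge2^{-O(n)}$.

We bound the error of the replacement. Since $\int_0^\infty|\sin x|^kx^{-1-\alpha}dx=O(1)$, inequality (4) with $c_1$ large shows that the frequencies $\xi\ge\xi_0$ cause an error of at most half the modulus of the main term. The frequencies $\xi<\xi_0$ cause an error of at most $2^{O(n)}(\rho\xi_0)^k$, because $|\hat\nu|\le1$ and $|\sin x|\le x$.

All main terms lie on one ray from the origin, and there are at most $3^n$ solutions. Hence
$$|\Lambda|\ge2^{-O(n^2)}\rho^{\alpha}-2^{O(n^2)}\rho^k\quad\text{if (2) has a solution.}\tag{5}$$
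The constants in (3) and (5) do not depend on $\rho$. Take $\rho=2^{-c_2n}$ with $c_2$ a large integer. Then (3) is below $\rho^{k-n}/2$ and (5) is above $2\rho^{k-n}$. Since $\rho^{k-n}=2^{-O(n^2)}$, the stated precision separates them. $\square$

**Proof. (of Theorem 1.3, part 3)** It remains to account for rounding. Let $\mathcal I$ be an interval at distance at least $\rho/4$ from the integers. If $X\in\mathcal I$, then some $a_eZ_e$ is at distance at least $\rho/(12n)$ from $a_e\Sigma$, where its density is $O(n/\rho)$. Conditioning on the other variables gives $\operatorname{Prob}(X\in\mathcal I)=O(n^2|\mathcal I|/\rho)$.

Let $D_e=\lceil Ga_eZ_e\rceil$ for a large power of two $G$. At each evaluation point $x$,
$$F(x-3n/G)\le\operatorname{Prob}\Big(\sum_eD_e\le Gx\Big)\le F(x),$$
and the two bounds differ by $O(n^3/(G\rho))$. Propositions 2.1 and 2.4 now decide the formula with polynomially many calls of size $N=n^{O(1)}$. These calls have $\log(1/\epsilon)=O(n^2)$ in general, and $\log(1/\epsilon)=O(n)$ if there are two atoms. For small $c$, either running time in the theorem contradicts ETH. $\square$

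## 3 Threshold policies and nearly convex functions

### 3.1 Model statement

Let $p_t(x)=\operatorname{Prob}(D_t=x)$ for $x\in\mathbb Z$. Fix an integer $C\ge1$ and a number $\beta\in(0,1]$. Hidden constants may depend on them.

**Condition 1.** The function $c_t$ is convex, nondecreasing and piecewise linear on $[0,\ldots,u_t]$, with $c_t(0)=0$. The function $h_t$ is nonnegative, convex and piecewise linear on $\mathbb Z$. Both are listed piece by piece, with rational coefficients. The input includes the ends $A_t,B_t$ of the support of $D_t$ and a rational $\gamma>0$ with $p_t(A_t),p_t(B_t)\ge\gamma$.

**Condition 2.** An oracle returns the CDF of $D_t$ to $\kappa$ bits in time polynomial in $N$ and $\kappa$. The input includes a set $Q_t$ of at most $m$ integers, the *centers*. For all integers $\kappa,\ell\ge1$ and $a$, and with $L=(N+\kappa)^C$, the following holds. If $\operatorname{dist}(a,Q_t)>L\ell$, then on $[a,\ldots,a+\ell]$ the function $p_t$ is within $2^{-\kappa}$ of a polynomial of degree at most $L$.

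**Condition 3.** One center $\mu_t\in Q_t$ is designated. For integers $r,\lambda\ge1$, call a center $s$ *far* if $|s-\mu_t|>C\lambda r$. For all $r,\lambda$, every far center satisfies
$$\operatorname{Prob}(|D_t-s|\le r)\le C\lambda^{-\beta}\operatorname{Prob}(|D_t-s|\le\lambda r).\tag{6}$$

**Condition 4.** For all $r,\lambda$, if a far center exists, then every center satisfies (6).

The bound $\gamma$ is the one used in [Hal17]. It enters $N$ only through its encoding length. The next proposition is proved in Appendix B. With Theorem 1.2, it gives the upper bounds in Theorems 1.3 and 1.4, because
$$2^{c\sqrt{\log(1/\epsilon)\log N}}\le N^{c^2/(4\delta)}\epsilon^{-\delta}.$$

**Proposition 3.1.** *The demand requirements of Conditions 1–3 hold, with $\log(1/\gamma)$ polynomial in the size of the remaining data, for explicit bounded unimodal piecewise polynomial mass functions. They also hold, with $m=|\Sigma|$, for regular shapes with at most one atom. For regular shapes without atoms, Condition 4 holds too.*

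### 3.2 Elementary steps

We first dispose of the case $z^*=0$. The function $h_t+z_{t+1}$ is convex and nonnegative. Its expectation at $y-D_t$ is therefore zero exactly when it vanishes at both $y-A_t$ and $y-B_t$. So the zero sets of the $z_t$ are intervals that can be computed backward exactly. This detects $z^*=0$ and gives a policy of cost zero.

Otherwise, the same induction gives $z^*\ge\gamma^TV_{\min}$, where $V_{\min}=2^{-O(N)}$ is a lower bound on the positive values of the costs. We add the constant terminal cost $\zeta=\epsilon\gamma^TV_{\min}/4$. This raises the optimum by a factor of at most $1+\epsilon/4$.

Since $c_t$ is convex, its linear pieces can be treated as separate suppliers. Recursion (1) then becomes a sequence of $n=O(N)$ steps, $n\ge2$, applied to the constant function $f_0=\zeta$. Each step has one of three types:

- **Add:** $f_i=f_{i-1}+h_t$.
- **Expect:** $f_i=f_{i-1}*p_t$.
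- **Order,** for a piece of slope $\sigma\ge0$ and length $u$: $f_i(I)=\sigma x(I)+f_{i-1}(I+x(I))$.

In (1), $x(I)$ is a minimizer over $[0,\ldots,u]$. We instead use a threshold $S$, chosen by the algorithm, and set
$$x(I)=\min\{u,(S-I)_+\}.\tag{7}$$
From now on, $f_i$ denotes the *exact* function produced by the chosen thresholds. The policy that orders, in each period, the total bought from that period's suppliers costs at most $f_n(I_1)$.

We consider $f_i$ only on the interval $\Omega_i$ defined as follows. Let $\Omega_n=\{I_1\}$. According to the type of step $i$, let $\Omega_{i-1}$ be $\Omega_i$, $\Omega_i-[A_t,\ldots,B_t]$ or $\Omega_i+[0,\ldots,u]$. Fix $M=2^{N^{O(1)}}$ such that $|\Omega_i|\le M$ and $\zeta\le f_i\le M$ for every choice of thresholds.

### 3.3 Choosing a threshold

Call $f$ *$K$-nearly convex* if some convex $g$ satisfies $f\le g\le Kf$. In the language of [HKL+14], $f$ has a convex $K$-approximation function. Add and Expect steps preserve this property. Inexact thresholds can destroy convexity, but the loss accumulates slowly.

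**Proposition 3.2.** *Let step $i$ be an Order step, and let $f_{i-1}$ be $K$-nearly convex. Suppose $|\tilde f-f_{i-1}|\le\eta f_{i-1}$ with $\eta<1$, and let $S$ minimize $\tilde f(y)+\sigma y$ over $\Omega_{i-1}$. Put $K'=K(1+\eta)/(1-\eta)$. Then $f_i$ is $K'$-nearly convex, and*
$$f_i(I)\le K'\min_{x\in[0,\ldots,u]}\{\sigma x+f_{i-1}(I+x)\}.$$

**Proof.** Let $g$ be convex with $f_{i-1}\le g\le Kf_{i-1}$, and put $K_1=K/(1-\eta)$. The line $l(y)=\tilde f(S)-\sigma(y-S)$ lies below $\tilde f$, and $K_1l(S)\ge Kf_{i-1}(S)\ge g(S)$. Hence $\hat g=\max\{g,K_1l\}$ is convex, satisfies $f_{i-1}\le\hat g\le K'f_{i-1}$, and touches $K_1l$ at $S$.

It follows that $S$ is an exact minimizer of $\hat g(y)+K_1\sigma y$. So in the convex function
$$g'(I)=\min_{x\in[0,\ldots,u]}\{K_1\sigma x+\hat g(I+x)\}$$
the minimum is attained at (7). Evaluating there gives $f_i\le g'\le K'f_i$. Evaluating at any other $x$ gives the second claim. $\square$

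## 4 The cost-to-go functions are locally close to polynomials

### 4.1 Parameters

Set
$$\eta=\frac{\epsilon}{20n^2},\qquad\tau=\frac\eta{40n},\qquad\kappa=\Big\lceil\log\frac{20nmM^2}{\tau\zeta}\Big\rceil.$$
Take $L$ from Condition 2, enlarged to an integer at least $(C_0\kappa)^2$, and let $d=(m+1)L$. These quantities are polynomial in $N$ and $\log(1/\epsilon)$.

Let $b=m$ if Condition 4 is assumed, and $b=mT+1$ otherwise. With $k=\lceil\log(8/\tau)\rceil$, set
$$J=\Big\lceil\sqrt{k/\log b}\Big\rceil,\qquad\lambda=\Big\lceil\big(4Cmn\,2^{k/J}\big)^{1/\beta}\Big\rceil,\qquad\theta=2Cm\lambda^{-\beta}.$$
Then
$$(2n\theta)^J\le\tau/8.\tag{8}$$
Since $k=\log(1/\epsilon)+O(\log N)$ and $\log b=O(\log N)$, we also have
$$\lambda,\ b^J\le N^{O(1)}\,2^{O\left(\sqrt{\log(1/\epsilon)\log b}\right)}.\tag{9}$$
Finally, let $w_i=4L\lambda\,(2J+1+(C+1)i)$ and $w=w_n$. Note that $w\ge10n$.

For the rest of this section, fix an integer scale $\ell\ge1$, and put $r=4L\ell$ and $v=2\lambda r$. Then $w_i\ell\ge Jv+\ell$ for every $i$.

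### 4.2 Splitting a demand distribution

Consider an Expect step, and drop the index $t$. Call the far centers *light* and the others *heavy*. If Condition 4 is assumed and a far center exists, call all centers light. In either case every light center satisfies (6).

Let $\Pi_{\rm hv}(x)$ and $\Pi_{\rm lt}(x)$ be the products of $1-\chi((x-s)/r)$ over the heavy and the light centers, respectively. Write $p$ as the sum of three nonnegative functions:
$$p^{\rm hv}=p\,(1-\Pi_{\rm hv}),\qquad p^{\rm lt}=p\,\Pi_{\rm hv}(1-\Pi_{\rm lt}),\qquad p^{\rm sm}=p\,\Pi_{\rm hv}\Pi_{\rm lt}.$$
The first is supported within distance $(C+1)\lambda r$ of $\mu$. The second is supported within distance $r$ of the light centers. Convolution with the third removes all irregularities at scale $\ell$.

**Proposition 4.1.** *On every interval $[a,\ldots,a+\ell]\subseteq\Omega_i$, the function $f_{i-1}*p^{\rm sm}$ is within $\tau\zeta/(2n)$ of a polynomial of degree at most $d$.*

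**Proof.** Consider $p^{\rm sm}$ on any interval $[a',\ldots,a'+\ell]$. If $\operatorname{dist}(a',Q)\le L\ell$, the interval lies within $r/2$ of a center, so $p^{\rm sm}=0$ on it.

Otherwise $p^{\rm sm}$ is a product of at most $m+1$ factors with values in $[0,1]$. Each is within $2^{-\kappa}$ of a polynomial of degree at most $L$. For $p$ this is Condition 2. For a cutoff, the Taylor remainder of order $\kappa$ is at most $(C_0\kappa)^{2\kappa}(4L)^{-\kappa}\le2^{-\kappa}$. So $p^{\rm sm}$ is within $2(m+1)2^{-\kappa}$ of a polynomial of degree at most $d$.

Substitute these polynomials into $\sum_{x\in\Omega_{i-1}}f_{i-1}(x)p^{\rm sm}(y-x)$. The error is at most $2(m+1)M^22^{-\kappa}\le\tau\zeta/(2n)$. $\square$

The light part is small relative to the cost at nearby states. Define
$$\Psi f(y)=\theta\,[f(y-v)+f(y+v)].$$

**Proposition 4.2.** *If $f_{i-1}$ is 2-nearly convex and $y\pm v\in\Omega_i$, then $(f_{i-1}*p^{\rm lt})(y)\le\Psi f_i(y)$.*

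**Proof.** Let $s$ be light. Take $x,x'$ in the support of $D$ with $|x-s|\le r$ and $|x'-s|\le\lambda r$. Since $|x-x'|\le v$, the point $y-x$ lies between $y-v-x'$ and $y+v-x'$. Near convexity gives
$$f_{i-1}(y-x)\le2\,[f_{i-1}(y-v-x')+f_{i-1}(y+v-x')].$$
Multiply by $p(x')$ and sum over these $x'$:
$$f_{i-1}(y-x)\operatorname{Prob}(|D-s|\le\lambda r)\le2\,[f_i(y-v)+f_i(y+v)].$$
By (6), it follows that
$$\sum_{|x-s|\le r}f_{i-1}(y-x)p(x)\le2C\lambda^{-\beta}\,[f_i(y-v)+f_i(y+v)].$$
Now sum over the at most $m$ light centers. $\square$

### 4.3 Tracking the irregular points

We define sets $P_i^j=P_i^j(\ell)$ for $0\le j\le J$. Informally, $P_i^j$ locates the kinks that have passed through fewer than $j$ light centers. Let $P_0^j=P_i^0=\emptyset$. For $i,j\ge1$:

- **Add:** $P_i^j$ is $P_{i-1}^j$ together with the finite endpoints of the pieces of $h_t$.
- **Order:** $P_i^j=\{q\in P_{i-1}^j:q>S\}\cup\{q-u:q\in P_{i-1}^j,\ q<S\}\cup\{S-u,S\}$.
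- **Expect:** $P_i^j=(P_{i-1}^j+\mu)\cup(P_{i-1}^{j-1}+\{\text{light centers}\})$. The first set is omitted if no center is heavy.

Add and Order steps insert $O(N)$ points in total, and they duplicate none. An Expect step increases $|P^j|$ by at most $m|P^{j-1}|$. Hence $\max_i|P_i^j|\le O(N)+mT\max_i|P_i^{j-1}|$.

Under Condition 4, an Expect step either translates $P^j$, or replaces it by at most $m$ translates of $P^{j-1}$. By induction on $i$, $|P_i^j|$ is then at most $m^j$ times the number of points inserted so far. In both cases,
$$|P_i^J|=O(Nb^J).\tag{10}$$

**Proposition 4.3.** *Suppose $f_0,\ldots,f_{i-1}$ are 2-nearly convex. Let $\mathcal W=[a-w\ell,\ldots,a+w\ell]\subseteq\Omega_i$ and $\operatorname{dist}(a,P_i^J)>w\ell$. Then on $[a,\ldots,a+\ell]$, the function $f_i$ is within*
$$\frac\tau8\max_{\mathcal W}f_i+\frac{\tau\zeta}2$$
*of a polynomial of degree at most $d$.*

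**Proof.** We define nonnegative remainders $R_i^j$ on $\Omega_i$. Let $R_i^0=f_i$, and let $R_0^j=0$ for $j\ge1$. For $i,j\ge1$:

- **Add:** $R_i^j=R_{i-1}^j$.
- **Order:** $R_i^j(I)=R_{i-1}^j(I+x(I))$ if $I>S+Jv$ or $I<S-u-Jv$. Otherwise $R_i^j(I)=0$.
- **Expect:** $R_i^j=R_{i-1}^j*p^{\rm hv}+R_{i-1}^{j-1}*p^{\rm lt}$.

We prove two claims for all $j\le J$, by induction on $i$. Both are trivial if $i=0$ or $j=0$.

*Claim 1. If $I\pm jv\in\Omega_i$, then $R_i^j(I)\le\binom ij\Psi^jf_i(I)$.*

For an Add step, use $f_{i-1}\le f_i$.

For an Order step, suppose $R_i^j(I)\neq0$. Then the order $x$ is constant on $[I-Jv,\ldots,I+Jv]$. So $f_{i-1}(I'+x)\le f_i(I')$ at every point $I'$ on which $\Psi^jf_i(I)$ depends. The claim follows from the hypothesis at $I+x$.

For an Expect step, $\Psi$ commutes with convolution, so
$$R_i^j\le\binom{i-1}j\Psi^j(f_{i-1}*p^{\rm hv})+\binom{i-1}{j-1}\Psi^{j-1}(f_{i-1}*p^{\rm lt}).$$
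Now apply $p^{\rm hv}\le p$, Proposition 4.2 and Pascal's rule.

*Claim 2. Let $F_i^j=f_i-R_i^j$. If $[a,\ldots,a+\ell]\subseteq\Omega_i$ and $\operatorname{dist}(a,P_i^j)>w_i\ell$, then on this interval $F_i^j$ is within $i\tau\zeta/(2n)$ of a polynomial of degree at most $d$.*

For an Add step, $h_t$ is linear on the interval.

For an Order step, $a$ is at distance more than $Jv+\ell$ from both $S-u$ and $S$. There are three cases.

- If $a>S$, then $F_i^j=F_{i-1}^j$ on the interval, and $\operatorname{dist}(a,P_{i-1}^j)>w_i\ell$.
- If $a<S-u$, then $F_i^j(I)=\sigma u+F_{i-1}^j(I+u)$ on the interval, and $\operatorname{dist}(a+u,P_{i-1}^j)>w_i\ell$.
- Otherwise the interval lies in $[S-u,\ldots,S]$, where $F_i^j(I)=\sigma(S-I)+f_{i-1}(S)$ is linear.

For an Expect step,
$$F_i^j=F_{i-1}^j*p^{\rm hv}+F_{i-1}^{j-1}*p^{\rm lt}+f_{i-1}*p^{\rm sm}.$$
We have $(w_i-w_{i-1})\ell=(C+1)\lambda r$. So $\operatorname{dist}(a-x,P_{i-1}^j)>w_{i-1}\ell$ for every $x$ in the support of $p^{\rm hv}$. Likewise, $\operatorname{dist}(a-x,P_{i-1}^{j-1})>w_{i-1}\ell$ for every $x$ in the support of $p^{\rm lt}$. The hypothesis thus applies to every translate in the first two terms, and the weights of these translates sum to at most 1. Proposition 4.1 handles the third term. This proves Claim 2.

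Finally, $f_i=F_i^J+R_i^J$. Claim 2 approximates the first summand within $\tau\zeta/2$. By Claim 1 and (8), the second is at most $(2n\theta)^J\max_{\mathcal W}f_i\le(\tau/8)\max_{\mathcal W}f_i$ on $[a,\ldots,a+\ell]$. $\square$

## 5 The approximation scheme

### 5.1 Fitting a polynomial without amplifying the error

A direct polynomial fit may multiply the inherited error by a constant. Over $n$ steps this would force us to work at accuracy $\epsilon2^{-\Theta(n)}$, and the bound (9) would no longer be polynomial in $N$. We therefore correct each fit by a step function.

Let $H=8nd^2$. A *block* of length $\ell$ is an interval $\mathcal B=[a,\ldots,a+\ell-1]$. For $\ell>H$ we use the following function.

> 1: **Function** FIT$(\bar f,\mathcal B)$
>
> 2: Choose $O(H)$ grid points in $\mathcal B$, including both ends, with gaps at most $(\ell-1)/H$
>
> 3: By linear programming, find a polynomial $q$ of degree at most $d$ that minimizes the maximum of $|q-\bar f|$ over the grid
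>
> 4: **return** the function $x\mapsto q(x)+\bar f(x')-q(x')$, where $x'$ is the largest grid point not exceeding $x$

**Algorithm 1:** A corrected polynomial fit with $O(H)$ pieces.

**Proposition 5.1.** *Suppose that on $\mathcal B$ we have $|\bar f-f|\le e$ and $|f-q^*|\le e'$, where $q^*$ is a polynomial of degree at most $d$. Then the output of* FIT *is within $(1+1/n)(e+3e')$ of $f$.*

**Proof.** Let $\varphi=q-q^*$, and let $\|\varphi\|$ be its maximum modulus on the real interval $[a,a+\ell-1]$. On the grid, $|q-\bar f|\le e+e'$, so $|\varphi|\le2(e+e')$.

By Markov's inequality, $\varphi$ varies by at most $2d^2\|\varphi\|/H=\|\varphi\|/(4n)$ within a grid gap. Hence $\|\varphi\|\le4(e+e')$, and the variation within a gap is at most $(e+e')/n$. The error of the output at $x$ is
$$[\varphi(x)-\varphi(x')]+[q^*(x)-f(x)]-[q^*(x')-f(x')]+[\bar f(x')-f(x')].$$
Its modulus is at most $(e+e')/n+2e'+e$. $\square$

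We first use FIT to make the demands explicit. Cover the support of $D_t$ by a block whose length is a power of two. Halve blocks until $\ell\le H$ or $\operatorname{dist}(a,Q_t)>L\ell$. Only $O(mL)$ blocks of each length are halved. Tabulate the short blocks and apply FIT to the others, using values of $p_t$ accurate to $2^{-\kappa}$. In time polynomial in $N$ and $\log(1/\epsilon)$, this gives a piecewise polynomial $\tilde p_t$, supported on $[A_t,\ldots,B_t]$, with $|\tilde p_t-p_t|\le8\cdot2^{-\kappa}$.

### 5.2 Design and analysis of the approximation scheme

The algorithm stores a piecewise polynomial approximation $\tilde f_i$ of $f_i$. Let $\bar f_i$ be the result of applying step $i$ to $\tilde f_{i-1}$, with $\tilde p_t$ in place of $p_t$. Call a block $[a,\ldots,a+\ell-1]$ *good* if

- (G1) $[a-w\ell,\ldots,a+w\ell]\subseteq\Omega_i$;
- (G2) $\operatorname{dist}(a,P_i^J(\ell))>w\ell$;
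- (G3) $\bar f_i(a-w\ell)\le2\bar f_i(a)$ and $\bar f_i(a+w\ell)\le2\bar f_i(a)$.

> 1: **Procedure** SUBPOLYNV$(\epsilon)$
>
> 2: Compute all $\tilde p_t$, and set $\tilde f_0\leftarrow\zeta$
>
> 3: **for** $i:=1$ **to** $n$ **do**
>
> 4: &emsp;If step $i$ is an Order step, let its threshold $S$ minimize $\tilde f_{i-1}(y)+\sigma y$ over $\Omega_{i-1}$
>
> 5: &emsp;Compute $P_i^j(\ell)$ for all $j\le J$ and all powers of two $\ell\le2M$
>
> 6: &emsp;Cover $\Omega_i$ by one block whose length is such a power. Halve blocks until each is good, has length at most $H$, or misses $\Omega_i$
>
> 7: &emsp;Build $\tilde f_i$ on $\Omega_i$ by tabulating $\bar f_i$ on the short blocks and applying FIT on the longer good ones
>
> 8: &emsp;Round the coefficients of $\tilde f_i$, changing its values by at most $\tau\zeta$
>
> 9: **end for**
>
> 10: **return** the thresholds and the value $\tilde f_n(I_1)/(1-\eta)$

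**Algorithm 2:** The scheme of Theorem 1.2.

**Proof. (of Theorem 1.2)** We first bound the approximation ratio. We show by induction that
$$|\tilde f_i-f_i|\le e_if_i\ \text{ on }\Omega_i,\qquad\text{where }e_0=0,\quad e_i=(1+1/n)^2(e_{i-1}+5\tau).$$
Since $(1+1/n)^{2n}<8$, we have $e_i\le40i\tau\le\eta$.

Assume the bound holds before step $i$. By Proposition 3.2, the functions $f_0,\ldots,f_i$ are $K$-nearly convex with
$$K=\Big(\frac{1+\eta}{1-\eta}\Big)^n\le1+\frac1{10n}.$$
Moreover, $|\bar f_i-f_i|\le(e_{i-1}+\tau)f_i\leq\eta f_i$. Indeed, all three steps preserve relative errors, and replacing $p_t$ by $\tilde p_t$ adds at most $16M^22^{-\kappa}\le\tau\zeta$. This settles the tabulated blocks.

Consider a good block $\mathcal B$, and let $g$ be convex with $f_i\le g\le Kf_i$. By (G3), $g(a\pm w\ell)\le3f_i(a)\le3g(a)$. Convexity of $g$ has two consequences.

First, $f_i\le3f_i(a)$ on $[a-w\ell,\ldots,a+w\ell]$. By Proposition 4.3, $f_i$ is within $\tau f_i(a)$ of a polynomial of degree at most $d$ on $\mathcal B$.

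Second, $|g-g(a)|\le2g(a)/w$ on $\mathcal B$. Since $w\ge10n$, this gives $\max_{\mathcal B}f_i\le(1+1/n)\min_{\mathcal B}f_i$.

Proposition 5.1 now bounds the relative error on $\mathcal B$ by $(1+1/n)^2(e_{i-1}+4\tau)$. Rounding adds at most $\tau$. This completes the induction.

By Proposition 3.2, each Order step loses a factor of at most $K$ against exact minimization. Hence
$$z^*\le\text{cost of the policy}\le f_n(I_1)\le K^n(z^*+\zeta)\le(1+\epsilon/2)z^*.$$
The returned value lies between $f_n(I_1)$ and $\frac{1+\eta}{1-\eta}f_n(I_1)\le(1+\epsilon)z^*$.

We next bound the running time. Fix $i$ and $\ell$, and count the blocks of length $\ell$ that are halved. At most $O(w)$ of them violate (G1), and at most $O(w|P_i^J(\ell)|)$ violate (G2).

If a block satisfies (G1) but violates (G3), then $g(a-w\ell)$ or $g(a+w\ell)$ exceeds $\frac32g(a)$. So $\lfloor\log_{3/2}g\rfloor$ changes within distance $w\ell$ of $a$. Since $g$ is convex with values in $[\zeta,2M]$, it changes only $O(\log(M/\zeta))$ times. Thus $O(w\log(M/\zeta))$ blocks fail in this way.

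By (10), the number of pieces of $\tilde f_i$ is therefore polynomial in $N$, $\log(1/\epsilon)$, $\lambda$ and $b^J$.

Each operation takes time polynomial in the size of these representations. A value of $\bar f_i$ in an Expect step is a sum of polynomials over intervals, and has a closed form. Line 4 is done by isolating the real roots of the derivative on each piece.

For line 8, expand each polynomial in the basis $\binom{x-a}{j}$, $j\le d$, where $a$ is the left end of its block. By the proof of Proposition 5.1, the polynomial is $O(M)$ on the whole block, so its coefficients are $O(2^dM)$. Rounding them to $O(d\log M+\log(1/(\tau\zeta)))$ bits suffices. In particular, bit lengths do not grow with $i$.

The total time is polynomial in $N$, $\log(1/\epsilon)$, $\lambda$ and $b^J$. Now (9) gives both bounds of the theorem. $\square$

### 5.3 The volume of a knapsack polytope

**Proof. (of Corollary 1.5)** Let $Z_1,\ldots,Z_n$ be independent and uniform on $[0,1]$. Put
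$$V(x)=\operatorname{Prob}\Big(\sum_ia_iZ_i\le x\Big),\qquad W(x)=\int_0^xV=E\Big(x-\sum_ia_iZ_i\Big)_+.$$
Scaling the polytope toward the origin gives $V((1+\rho)b)\le(1+\rho)^nV(b)$. With $\rho=\epsilon/(8n)$,
$$V(b)\le\frac{W((1+\rho)b)-W(b)}{\rho b}\le(1+\epsilon/4)V(b).$$
Both values of $W$ are at most $4bV(b)$. It therefore suffices to compute them to relative error $\epsilon\rho/100$.

For an integer $G$, consider the instance with demands $\lceil Ga_iZ_i\rceil$, initial inventory $\lfloor Gx\rfloor$, no ordering, and $h_n(y)=y_+$ as its only cost. Its value differs from $GW(x)$ by at most $n+1$. Since $W(b)\ge2^{-N^{O(1)}}$, it suffices that $G$ has $N^{O(1)}+O(\log(1/\epsilon))$ bits. Part 1 of Theorem 1.3 now gives the upper bound.

For the lower bound, apply Proposition 2.4 to the uniform shape. After clearing denominators, each value of $F$ used there is the volume of a knapsack polytope. $\square$

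## 6 Concluding remarks

For explicit convex piecewise linear costs and a regular demand shape, and assuming ETH, the exponent of $1/\epsilon$ can be made arbitrarily small exactly when the shape has at most one atom. A modeling choice that looks harmless thus changes the complexity. Conditioning a normal distribution on an interval gives dependence $2^{\Theta(\sqrt{\log(1/\epsilon)})}$, whereas clipping it to the same interval gives $\epsilon^{-\Theta(1)}$.

Three questions remain open. For a fixed shape with exactly one atom, our upper and lower bounds differ by a factor of $\sqrt{\log T}$ in the exponent. Propositions 3.2 and 4.2 use convexity, and we do not know whether the monotone dynamic programs of [Hal17] admit similar schemes. Finally, our polynomial in $N$ has large degree, and we make no claim about practical speed.

# Appendix

## A Proof of Proposition 2.3

Write $\alpha=\alpha_s$. Since $\Sigma\subset\mathbb Z$, the bounds in Definition 1.1(b) hold for $0<|x|\le1/2$. Differentiate the expansion of $\Phi(s+x/a)$ in the sense of distributions, and treat its three terms in turn.

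*The polynomial.* After multiplication by $\chi$, its derivative is smooth and compactly supported, with derivatives bounded uniformly in $a$. Its transform decays faster than every power of $\xi$.

*The homogeneous term.* For $\xi>0$, the Fourier transform of $x_\pm^\alpha$ is $\Gamma(\alpha+1)(\pm i\xi)^{-\alpha-1}$ [Lig58]. So the derivative of the homogeneous term has transform $\omega_s(a\xi)^{-\alpha}$, where
$$\omega_s=\Gamma(\alpha+1)\big(c^+e^{-i\pi\alpha/2}-c^-e^{i\pi\alpha/2}\big).$$
This vanishes only if $c^+=c^-=0$, or if $\alpha$ is an integer and $c^+=(-1)^\alpha c^-$. In both cases the term would be a polynomial. The part removed by $\chi$ is smooth and has integrable derivatives of every high order. Removing it changes the transform, for $\xi\ge1$, by less than a constant times any fixed negative power of $\xi$.

*The remainder.* The function $r(x/a)$ is continuous at $0$, and its $j$th derivative is $O(|x|^{\alpha+\eta-j})$ uniformly in $a$. Split the integrand using the factors $\chi(\xi x)$ and $1-\chi(\xi x)$. The first part is supported on $|x|\le1/\xi$, and its absolute integral is $O(\xi^{-\alpha-\eta})$. For the second, integrate by parts $j>\alpha+\eta$ times. This gives the bound
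$$O\Big(\xi^{-j}\int_{1/(2\xi)}^1x^{\alpha+\eta-1-j}\,dx\Big)=O(\xi^{-\alpha-\eta}).\qquad\square$$

## B Proof of Proposition 3.1

All four conditions are preserved when $C$ is increased.

**Unimodal mass functions.** Take as centers the ends of the pieces and a mode $\mu$, which can be found by root isolation. Condition 2 holds with error zero. The probabilities at the ends of the support are rationals of polynomial size.

Let $s<\mu$ be far; the case $s>\mu$ is symmetric. Then $p$ is nondecreasing up to $s+\lambda r$, so
$$\operatorname{Prob}(|D-s|\le r)\le(2r+1)\,p(s+r),\qquad\operatorname{Prob}(|D-s|\le\lambda r)\ge((\lambda-1)r+1)\,p(s+r).$$
For $\lambda\ge2$ this gives (6) with $C=6$ and $\beta=1$. For $\lambda=1$, inequality (6) is trivial.

**Regular shapes.** For $D=\lceil aZ+b\rceil$, take the centers $\lceil as+b\rceil$, $s\in\Sigma$. If there is an atom, designate its center.

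We have $p(x)=F(x)-F(x-1)$, where $F(x)=\Phi((x-b)/a)$. If $\operatorname{dist}(x_0,Q)>L\ell$, the real interval $[x_0-1,x_0+\ell]$ is at distance at least $(L-2)\ell$ from $a\Sigma+b$. Let $C'$ be the constant in Definition 1.1(a). On this interval, the Taylor polynomial of $F$ of degree $\kappa$ at $x_0$ has error at most
$$\Big(\frac{(C'(\kappa+1))^{C'}}{L-2}\Big)^{\kappa+1}.$$
This is at most $2^{-\kappa-1}$ when $C$ is large, which proves Condition 2.

Now let $s\in\Sigma$ be a point that is not an atom. For small $x>0$, each of the nonnegative functions $\Phi(s+x)-\Phi(s)$ and $\Phi(s)-\Phi(s-x)$ is a finite sum of positive powers of $x$, plus $O(x^{\alpha_s+\eta})$. At least one of them has a nonzero term of exponent at most $\alpha_s$, since otherwise the homogeneous term would be a polynomial. If $\beta_s$ is the least exponent that occurs, then
$$\operatorname{Prob}(|Z-s|\le x)=\Theta(x^{\beta_s})\quad\text{for }0<x\le\operatorname{diam}\Sigma.\tag{11}$$

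Let $s'=\lceil as+b\rceil$. The event $|D-s'|\le r$ implies $|Z-s|\le2r/a$, and the event $|Z-s|\le\lambda r/a$ implies $|D-s'|\le\lambda r$. If a far center exists and $C\ge3$, then $a\operatorname{diam}\Sigma\ge2\lambda r$. So (11) applies to both radii, and gives (6) at $s'$ with $\beta=\min\{1,\min_s\beta_s\}$. A far center never comes from the atom, so Condition 3 holds. If there is no atom, Condition 4 holds as well.

Finally, each end of the support of $D$ receives the mass of a one-sided neighborhood, of width at least $2^{-N^{O(1)}}$, of the corresponding end of the support of $Z$, unless it receives an atom. By (11) we may take $\gamma=2^{-N^{O(1)}}$. This last argument does not depend on the number of atoms, so it also covers the instances of Section 2.3. $\square$
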